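\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\one}{\mathbf{1}}

\title{What Probing Is Worth: Tight Worst-Case Bounds for\\
Nonconvex Federated Learning with Moving Gradient Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carbon-aware federated learning probes the data centers, finds a few whose gradients
represent the rest, and trains on those. We determine how much this saves in the worst
case, and how much probing it needs, when a center's representative may change with the
model. Consider $N$ centers with $L$-smooth nonconvex losses in unrestricted dimension and
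initial gap $\Delta$. The goal is an $\eps$-stationary point, where $K=L\Delta/\eps^2$
is at least $N$ and at least an absolute constant. Suppose that at every model the gradients
take at most $k$ distinct values, $3\le k\le N$. If an exact gradient costs $1$, and including
a center in a probe of pairwise gradient distances costs $\tau\le1$, then the optimal cost
over all randomized algorithms is $\Theta((\sqrt k+\tau\sqrt N)K)$. Without probes it is
$\Theta(\sqrt N K)$, the same as if there were no clusters. We give the corresponding tight
bounds for approximate clusters and bounded heterogeneity. The main step is a lower bound
with only three distinct gradients at each model, in which cluster sizes hide the direction
of descent along a binary tree.
\end{abstract}

\section{Introduction}

Training a model across geographically distributed data centers emits carbon at every center
that takes part. When several centers have similar gradients, one of them can work on behalf
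of the others. Bian, Wang, Ren and Xu \cite{cafe} build their CAFE framework on this idea. In
each slot, CAFE probes all centers on a small fraction of their data and computes the
distances between the resulting gradients. It then selects a \emph{coreset}, a set of centers
close to all the others, subject to a carbon budget.

The probe is there because similarity moves. As \cite{cafe} observes, the center that best
represents a given center can differ from one model to another. The guarantees in \cite{cafe}
concern the coreset utility and the budget, and they treat probes as free. They leave open
what a good coreset does for the cost of reaching a good model. Three questions arise.

\textbf{The Saving from a Coreset:} Suppose $k$ centers represent all $N$ at every model.
How much training work does this remove?

\textbf{The Need for Probing:} A server sees gradients whenever centers train. Can it learn
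the clusters from those gradients, as methods based on stale information try to do?

\textbf{The Amount of Probing:} Probing $N$ centers in every slot also emits carbon. How many
centers must be probed, and must one trade fewer probes for more training?

We answer these questions up to absolute constants for smooth nonconvex losses with exact
gradients. Let $K=L\Delta/\eps^2$ be the usual iteration count. Let $\delta\ge\eps$ bound the
distance from each local gradient to the global one. Assume that at every model some $k$
centers are within average gradient distance $\eta$ of all centers. Put
\[
m=\min\{N,\delta^2/\eps^2\},\qquad \kappa=\min\{m,\;k+\eta^2/\eps^2\}.
\]
The results below hold when $K$ is at least $m$ and at least an absolute constant. The lower
bounds are worst-case over the dimension.

1. One algorithm reaches an $\eps$-stationary point with $O(\sqrt\kappa K)$ gradient
evaluations while probing $O(\sqrt m K)$ centers, counted with repetition
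(Theorem~\ref{thm:upper}). No dimension-independent number of further distance probes reduces
the order of the evaluations (Theorem~\ref{thm:eval}).

2. Every randomized algorithm must contact centers $\Omega(\sqrt m K)$ times, even if the
gradients take at most three distinct values at every model (Theorem~\ref{thm:contact}). For
large $m$, this stays true when five known centers form an exact coreset at every model and
may be queried for free, up to $2^{c\sqrt m}K$ contacts in all. This is the main result.

3. For $k\ge3$, equal evaluation prices and relative probe price $\tau\in[0,1]$, the optimal
carbon is therefore $\Theta((\sqrt\kappa+\tau\sqrt m)K)$. Without probes it is
$\Theta(\sqrt mK)$ (Theorem~\ref{thm:carbon}). For exact clusters and unrestricted
heterogeneity, free probes are worth a factor $\Theta(\sqrt{N/k})$.

\section{Related Works}

The coreset utility of CAFE comes from CRAIG \cite{craig} and DivFL \cite{divfl}. Clustered
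sampling \cite{fraboni}, and DivFL in its stale form, infer similarity from earlier updates.
A later carbon-aware method also uses a probing round \cite{wilhelm}, and Liu and Han
\cite{liuhan} study empirically whether coreset selection repays its cost. Variance reduction
can exploit a fixed, known clustering or neighborhood structure \cite{rawclusters,neighbors}.
Other work assigns costs to individual components \cite{mohri} or to ways of selecting clients
\cite{jiang}. To our knowledge, no earlier work gives tight bounds for clusters that move
with the model, or for the number of probes.

Without clusters, SPIDER and PAGE use $O(m+\sqrt mK)$ gradients \cite{spider,page}. Arjevani
et al.\ \cite{arjevani} prove the matching stochastic lower bound under mean-squared
smoothness. Their noise takes two values, but the rare value belongs to a loss with very large
curvature, which smoothness of each loss forbids. The closest work is that of Peng, Tang and
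Jia \cite{peng}, who proved $\Omega(N+\sqrt NK)$ when each loss is smooth. They hide a
high-dimensional direction in a table of weakly biased signs, so the number of distinct
gradients is not bounded by a constant. For $K\ge N$, Theorem~\ref{thm:contact} gives the same
bound with three distinct gradients. In particular, the bound holds when the gradient noise
has rank at most two at every point.

We use several ideas from earlier work. The outer chain and its soft projection come from
\cite{carmon}, switching off old noise from \cite{arjevani}, random subspaces from
\cite{woodworth}, and weak biases with exact counts from \cite{peng}. Hidden descending paths
appear in \cite{vavasis,bubeck}. Hamilton and Moitra \cite{hamilton} combine exponential
branching with a bound on the information in each query. Our entropy argument adapts the
density-restoring step of \cite{gpw}. The algorithm combines nested variance reduction
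\cite{snvrg} and normalized steps \cite{spider} with sampling in proportion to the distance
from a representative \cite{feldman}. The new ingredients are the three-cluster tree
construction and its analysis.

\section{System Model}

Center $i\in\{1,\dots,N\}$ holds a loss $f_i$ on a Euclidean space, and the objective is
$f=\frac1N\sum_if_i$. The server can perform two operations, adaptively and in any order.
\begin{enumerate}
\item \textbf{Probing}: It names a model $w$ and a set $S$ of centers, and receives
$\|\nabla f_i(w)-\nabla f_j(w)\|$ for all $i,j\in S$.
\item \textbf{Evaluation}: It names a model $w$ and a center $i$, and receives $f_i(w)$ and
$\nabla f_i(w)$.
\end{enumerate}
An evaluation counts as one \emph{contact}, and a probe of $S$ counts as $|S|$ contacts. Each
local gradient step is one evaluation.

\textbf{Remark:} The analysis in \cite{cafe} treats probed gradients as exact and uses them
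only through their distances, which is the operation above. Our algorithm also tolerates
errors in these distances. Our main lower bound also covers probes that return whole gradients.

\subsection{Carbon Footprint}

We take the carbon of one evaluation as the unit. Each contact made by a probe emits
$\tau\in[0,1]$, so
\[
\text{footprint}=\#\{\text{evaluations}\}+\tau\cdot\#\{\text{probe contacts}\}.
\]
Idle emissions are omitted. If all prices are multiplied by intensities in $[1,\theta]$ that
vary over centers and time, our bounds hold within a factor $\theta$, with or without
forecasts. Theorem~\ref{thm:carbon} also treats a case with zero-carbon centers.

\subsection{Learning Performance}

We measure an output $\hat w$ by $\E\|\nabla f(\hat w)\|$, under the following assumptions.

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}
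\begin{assumption}\label{a:het}
$\|\nabla f_i(w)-\nabla f(w)\|\le\delta$ for all $i$ and $w$. We allow $\delta=\infty$.
\end{assumption}
\begin{assumption}\label{a:core}
For every $w$ there is a set $S(w)$ of at most $k$ centers with
\[
\frac1N\sum_{j=1}^N\min_{i\in S(w)}\|\nabla f_j(w)-\nabla f_i(w)\|\le\eta .
\]
\end{assumption}

Assumption~\ref{a:het} is the heterogeneity bound of \cite{cafe}. Assumption~\ref{a:core}
says that $k$ centers always achieve a CAFE utility within $N\eta$ of the maximum. We do not
impose the uniform bound on $\|\nabla f_i\|$ used in \cite{cafe}, and our hard instances have
unbounded gradients.

\subsection{Problem Formulation}

An algorithm may be randomized and knows all parameters. Its budgets are hard: a request that
would exceed one is refused. Even when $\tau=0$, its number of contacts must have some finite
bound that does not depend on the dimension. We study
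\begin{align*}
\textbf{P1}\qquad H^*(\tau)=\inf\{H:\ &\text{some algorithm with footprint at most $H$ has}\\
&\E\|\nabla f(\hat w)\|\le\eps\text{ on every instance, in every dimension}\}.
\end{align*}
Here an instance is a family of losses that satisfies
Assumptions~\ref{a:smooth}--\ref{a:core}. With $K,m,\kappa$ as in the introduction, we assume
throughout that
\begin{equation}\label{eq:regime}
\delta\ge\eps,\qquad K\ge\max\{m,K_0\},
\end{equation}
where $K_0$ is a large absolute constant. The condition $K\ge m$ holds whenever
$\delta^2\le L\Delta$, and it holds for any fixed $N$ once $\eps$ is small. The letters $c,C$
and all asymptotic notation hide absolute constants only.

\subsection{Probe-Free Benchmark}

Let $H_0^*$ be the value of \textbf{P1} for algorithms that never probe. Such an algorithm may
still store and cluster every gradient it has paid for. The benchmark thus includes random
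sampling, variance reduction and every selection rule based on stale gradients.

\section{Data Center Selection with Sampled Probes}

\subsection{Methodology}

The server estimates the gradient by adding up changes over dyadic time intervals. Short
intervals need few centers, which are evaluated directly. Long intervals need many centers,
which are probed and replaced by a coreset.

Set $T=\lceil8K\rceil$, $\zeta=\eps/(2L)$, $j_0=\log_4\kappa$ and $j_1=\log_4m$. For integers
$j\ge0$ define
\[
\eps_j=\frac{\eps}{320}\bigl(2^{-|j-j_0|/4}+2^{-|j-j_1|/4}\bigr),\quad
n_j=\min\Bigl\{N,\Bigl\lceil\frac{\min\{2^j\eps,2\delta\}^2}{\eps_j^2}\Bigr\rceil\Bigr\},\quad
s_j=1+\Bigl\lceil\frac{16\eta^2}{\eps_j^2}\Bigr\rceil .
\]
For the first slot, use $\eps_*=\eps/320$, $n_*=\min\{N,\lceil\delta^2/\eps_*^2\rceil\}$ and
$s_*=1+\lceil16\eta^2/\eps_*^2\rceil$. A \emph{list of size $n$} consists of $n$ independent
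uniform centers if $n<N$, and of all centers if $n=N$. Write $\bar g_J(w)$ for the average
gradient of a list $J$.

\medskip\noindent\textbf{Algorithm 1.} Set $w_0=0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item If $t=0$, draw a list $J$ of size $n_*$ and set $v_0=\bar g_J(w_0)$.
\item If $t>0$, let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$. Draw a
new list $J$ of size $n_j$ and set $v_t=v_{t'}+\bar g_J(w_t)-\bar g_J(w_{t'})$.
\item Set $w_{t+1}=w_t-\zeta v_t/\|v_t\|$, or $w_{t+1}=w_t$ if $v_t=0$.
\end{enumerate}
Return a uniformly random one of $w_0,\dots,w_{T-1}$. When $\kappa<m$, each list average at
$t=0$ or at a level $j>j_0$ is replaced by the estimate of the next subsection, with $s=s_*$ or
$s=s_j$ respectively. All other list averages are computed by direct evaluation.

\subsection{Per-Slot Problem}

We are given a model $w$, a list $J$ and an integer $s$. Write $g_i=\nabla f_i(w)$. Probe $J$
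to obtain numbers $\hat d_{ij}$, for which we only require
$|\hat d_{ij}-\|g_i-g_j\||\le\eta$. Then solve
\[
\textbf{P2}\qquad\min_{S\subseteq J,\ 1\le|S|\le k}\ \sum_{j\in J}\min_{i\in S}\hat d_{ij}.
\]
Server computation is not charged. Let $r(j)\in S$ be the representative of $j$. Put
$e_j=\hat d_{r(j)j}+\eta$, and let $\bar e$ be the average of $e_j$ over the list. Draw
$i_1,\dots,i_s$ independently from the list, with probabilities proportional to $e_j$.
Evaluate these centers and those in $S$, and return
\[
\hat g=\frac1{|J|}\sum_{j\in J}g_{r(j)}
+\frac1s\sum_{a=1}^s\frac{\bar e}{e_{i_a}}\bigl(g_{i_a}-g_{r(i_a)}\bigr).
\]
The second sum is omitted if $\bar e=0$.

\subsection{Performance Analysis}

\begin{proposition}\label{prop:slot}
Under Assumption~\ref{a:core}, this procedure uses at most $|J|$ probe contacts and $k+s$
evaluations. For fixed $w$ and a freshly drawn list,
$\E\|\hat g-\bar g_J(w)\|\le4\eta/\sqrt s$.
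\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:core} and \eqref{eq:regime}, Algorithm~1 has
$\E\|\nabla f(\hat w)\|\le\eps$. It uses $O(\sqrt\kappa K)$ evaluations and $O(\sqrt mK)$ probe
contacts, even if each probed distance is wrong by up to $\eta$. Run with $\kappa$ replaced by
$m$, it makes no probes and does not need Assumption~\ref{a:core}.
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:contact}
There are absolute constants $c,m_0>0$ with the following property. Assume \eqref{eq:regime}
and $m\ge m_0$. Consider any randomized algorithm that makes at most $c\sqrt mK$ contacts with
centers $6,\dots,N$, and at most $2^{c\sqrt m}K$ contacts in total. Then there are losses
satisfying Assumptions~\ref{a:smooth} and~\ref{a:het} on which $\E\|\nabla f(\hat w)\|>\eps$,
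although at every model $w$:
\begin{enumerate}
\item[(a)] the gradients $\nabla f_1(w),\dots,\nabla f_N(w)$ take at most three distinct values;
\item[(b)] each of them equals one of $\nabla f_1(w),\dots,\nabla f_5(w)$.
\end{enumerate}
This holds even if every probed center reveals its loss value and its whole gradient.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:tools} and~\ref{app:contact}.
\end{proof}

\textbf{Remark:} By (b), the server can read off every gradient that occurs at $w$, and it
lacks only the cluster sizes. By (a), these amount to two unknown numbers, so a descent
direction is easy to guess. The construction must therefore make a guess expensive to check.
It places the descending path on one branch of a binary tree and makes all other branches slope
back toward it. The slope along each branch is itself encoded in cluster sizes, with a bias of
order $m^{-1/2}$. Learning the branch then costs order $m$ contacts per level, and smoothness
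leaves room for order $K/\sqrt m$ levels.

\begin{theorem}\label{thm:eval}
There is an absolute constant $c>0$ with the following property. Assume \eqref{eq:regime}, and
let $k\ge1$ and $\eta\ge0$. Consider any randomized algorithm with at most $c\sqrt\kappa K$
evaluations and any dimension-independent bound on its number of distance probes. Then
$\E\|\nabla f(\hat w)\|>\eps$ on some instance satisfying
Assumptions~\ref{a:smooth}--\ref{a:core}.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:tools} and~\ref{app:eval}.
\end{proof}

\begin{theorem}\label{thm:carbon}
Assume \eqref{eq:regime}, and let $k\ge3$, $\eta\ge0$ and $\tau\in[0,1]$. Then
\[
H^*(\tau)=\Theta\bigl((\sqrt\kappa+\tau\sqrt m)K\bigr),\qquad H_0^*=\Theta(\sqrt mK).
\]
Suppose instead that centers $1,\dots,5$ emit no carbon, that property (b) of
Theorem~\ref{thm:contact} replaces Assumption~\ref{a:core}, and that $m$ exceeds an absolute
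constant. Among algorithms with at most $2^{c\sqrt m}K$ contacts, where $c$ is the constant of
that theorem, the optimal footprint is $\Theta(\tau\sqrt mK)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the first two upper bounds. The footprint is at least the number
of evaluations, and at least $\tau$ times the number of contacts. Property (a) implies
Assumption~\ref{a:core}, so Theorems~\ref{thm:contact} and~\ref{thm:eval} give the lower bounds.
When $m<m_0$, Theorem~\ref{thm:eval} alone suffices.

For the last claim, the lower bound is Theorem~\ref{thm:contact}. For the upper bound, run the
probe-free form of Algorithm~1. Replace each evaluation of a center $i$ by a probe of
$\{1,\dots,5,i\}$, followed by an evaluation of a free center at distance zero from $i$.
\end{proof}

\textbf{Remark:} In the last setting, selecting centers $1,\dots,5$ in every slot attains the
largest possible CAFE utility with no training emissions. Even so, the worst-case carbon needed
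to learn falls only by the factor $\tau$, up to constants, compared with having no coreset.
In general, Algorithm~1 meets both lower bounds at once. Probing $O(\sqrt m)$ centers per step
on average is enough for the optimal order of training.

\section{Conclusion}

For smooth nonconvex losses with $k\ge3$ moving clusters, in the regime \eqref{eq:regime}, we
have determined the worst-case numbers of evaluations and contacts up to constants. A coreset
reduces the gradients that must be computed from order $\sqrt mK$ to order $\sqrt\kappa K$. It
does not reduce the order of the number of contacts, because its weights must be measured again
as the model moves. The saving thus depends on probes being cheaper than training.

Our constants are large, so the results describe scaling and do not predict the savings of a
particular deployment. We do not know the probe-free complexity for two exact clusters, or the
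corresponding bounds for convex losses.

\begin{thebibliography}{99}\small
\bibitem{rawclusters} Z. Allen-Zhu, Y. Yuan, K. Sridharan. Exploiting the structure: Stochastic gradient methods using raw clusters. NeurIPS, 2016.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{divfl} R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, J. Bilmes. Diverse client selection for federated learning via submodular maximization. ICLR, 2022.
\bibitem{cafe} J. Bian, L. Wang, S. Ren, J. Xu. CAFE: Carbon-aware federated learning in geographically distributed data centers. arXiv:2311.03615, 2023.
\bibitem{bubeck} S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
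\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{feldman} D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.
\bibitem{fraboni} Y. Fraboni, R. Vidal, L. Kameni, M. Lorenzi. Clustered sampling: Low-variance and improved representativity for clients selection in federated learning. ICML, 2021.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{hamilton} L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS, 2021.
\bibitem{neighbors} T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.
\bibitem{jiang} X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
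\bibitem{page} Z. Li, H. Bao, X. Zhang, P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{liuhan} Y. Liu, Z. Han. Are coreset selection methods worth their cost? arXiv:2609.22894, 2026.
\bibitem{mohri} C. Mohri, A. Globerson, H. Kaplan, T. Koren, Y. Mansour. Cost-aware learning. arXiv:2604.28020, 2026.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3, 1993.
\bibitem{wilhelm} P. Wilhelm, I. Yilmaz, O. Kao. Noise-aware client selection for carbon-efficient federated learning via gradient norm thresholding. arXiv:2603.04194, 2026.
\bibitem{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
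\bibitem{snvrg} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Proposition \ref{prop:slot} and Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:slot}]
The counts are immediate. Condition on the list and the probe. Since
$\|g_j-g_{r(j)}\|\le e_j$, each sampled correction has norm at most $\bar e$, and its mean is
the list average of $g_j-g_{r(j)}$. The conditional mean error is thus at most $\bar e/\sqrt s$.

Replace each member of $S(w)$ by the list member whose gradient is nearest to it. This gives a
feasible solution of \textbf{P2}, and it at most doubles each list member's distance to the set.
Hence
\[
\bar e\le\frac2{|J|}\sum_{j\in J}\min_{i\in S(w)}\|g_j-g_i\|+2\eta .
\]
Averaging over the list gives $\E\bar e\le4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
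At level $j$ we have $\|w_t-w_{t'}\|\le2^j\zeta$. Each center's gradient change has norm at
most $2^j\eps$ and lies within $2\delta$ of the mean change. Given the past, sampling the list
therefore causes mean error at most $\eps_j$. By Proposition~\ref{prop:slot}, each of the two
coreset estimates adds at most $\eps_j$. In the same way, the error at $t=0$ is at most
$2\eps_*$.

Unrolling $v_t$ uses each level at most once. Since $\sum_j2^{-|j-a|/4}\le13$ for every real
$a$,
\[
\E\|v_t-\nabla f(w_t)\|\le2\eps_*+3\sum_j\eps_j\le\eps/4 .
\]
Smoothness gives
$f(w_{t+1})\le f(w_t)-\zeta\|\nabla f(w_t)\|+2\zeta\|v_t-\nabla f(w_t)\|+L\zeta^2/2$.
Summing over $t$ yields $\E\|\nabla f(\hat w)\|\le\Delta/(T\zeta)+\eps/2+\eps/4\le\eps$.

Level $j$ occurs at most $T/2^j$ times. We have $n_j=O(4^j2^{(j_1-j)/2})$ for $j\le j_1$, and
$n_j=O(m2^{(j-j_1)/2})$ for $j>j_1$. The total size of all lists is therefore
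\[
O\Bigl(m+K\sqrt m\sum_j2^{-|j-j_1|/2}\Bigr)=O(\sqrt mK).
\]
This bounds the probe contacts, and it also bounds the evaluations if $\kappa=m$. Suppose
$\kappa<m$. A level $j\le j_0$ then uses $2n_j=O(4^j2^{(j_0-j)/2})$ evaluations, and a level
$j>j_0$ uses at most $2(k+s_j)=O(\kappa2^{(j-j_0)/2})$. The first slot uses $O(\kappa)$. The
same sum gives $O(\kappa+\sqrt\kappa K)=O(\sqrt\kappa K)$.
\end{proof}

\section{Tools for the Lower Bounds}\label{app:tools}

Fix a nondecreasing $C^2$ function $\psi$ that is $0$ on $(-\infty,1/4]$ and $1$ on
$[1/2,\infty)$. Put $\chi=1-\psi$ and $\pi(\xi)=\xi/\sqrt{1+\|\xi\|^2}$. The map $\pi$ and its
first two derivatives are bounded independently of the dimension.

Both constructions have stages $l=1,\dots,n$. Stage $l$ has a variable $\xi_l\in\R^d$ and a
secret unit vector $e_l$, called its \emph{key}. Define
\[
z_l=\langle e_l,\pi(\xi_l)\rangle,\qquad z_0=1,\qquad r_l=\sum_{l'\ge l}\psi(2z_{l'})^2 .
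\]
We use two properties of $r_l$. First, $\|\nabla r_l\|\le C\sqrt{r_l}$, and the Hessian of
$r_l$ is block diagonal with norm at most $C$. Second,
\begin{equation}\label{eq:exclusive}
z_{l'-1}\ge1/4\quad\Longrightarrow\quad r_l\ge1\ \text{ for all }1\le l<l'.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\|e\|=1$, $z=\langle e,\pi(\xi)\rangle<1/2$ and $A\ge1$. Then
$\|\xi/5-A\nabla_\xi z\|\ge1/10$.
\end{lemma}
\begin{proof}
Put $s=(1+\|\xi\|^2)^{-1/2}$. Splitting $e$ into parts parallel and orthogonal to $\xi$ gives
$\nabla z=s^3e_\parallel+se_\perp$. If $\|\xi\|\le1$, the norm in question is at least
$2^{-3/2}-1/5>1/10$. Otherwise $\|\pi(\xi)\|>1/\sqrt2$, so
$\alpha=\langle e,\xi/\|\xi\|\rangle<1/\sqrt2$, and hence $\alpha\le\|e_\perp\|$. The orthogonal
component of the vector has norm $\beta=As\|e_\perp\|$. Its radial component is at least
$1/5-As^3\alpha\ge1/5-\beta$. One of the two is at least $1/10$.
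\end{proof}

\textbf{Scaling.} We will construct random $\Lambda$-smooth functions $F_i$ with mean $F$, and
set
\[
f_i(w)=100\eps\rho\,F_i(w/\rho),\qquad \rho=100\eps\Lambda/L .
\]
Then $\nabla f_i(w)=100\eps\nabla F_i(w/\rho)$, and Assumption~\ref{a:smooth} holds provided
\begin{equation}\label{eq:scale}
\Lambda\,(F(0)-\inf F)\le10^{-4}K .
\end{equation}
It suffices to show that $\|\nabla F\|\ge1/10$ at the rescaled output with probability at least
$1/5$. Some fixed instance then has $\E\|\nabla f(\hat w)\|\ge2\eps$. We prove this probability
bound for each value of the algorithm's random seed, so we may treat the algorithm as
deterministic.

\section{Proof of Theorem \ref{thm:contact}}\label{app:contact}

We treat every contact as an evaluation, which only helps the algorithm. Put
$D=\lfloor c_1\sqrt m\rfloor$, where $c_1$ is a small absolute constant. By taking $m_0$ large,
we may assume that $D$ is large.

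\subsection{One tree}

Fix a secret $\sigma\in\{\pm1\}^D$. The variables are a clock $u\in\R$ and a vector
$x\in\R^D$. A \emph{word} is a sign string $v$ of length $|v|\le D$. It is \emph{true} if it is
a prefix of $\sigma$. Let $\ov(v)$ be the length of its longest true prefix, and put
\[
q_v=\sum_{j\le|v|}(x_j-v_j)^2,\qquad Q_j=q_{(\sigma_1,\dots,\sigma_j)},\qquad t_j=u-9(j-1).
\]
If $q_v<1$, then $v$ lists the signs of the first $|v|$ coordinates of $x$. So at most one word
of each length has $q_v<1$.

We need five scalar functions with Lipschitz derivatives. They are specified as follows.
\begin{itemize}
\item $\phi$ vanishes outside $[0,6]$, and $\phi'$ is piecewise linear through $(0,0)$,
$(1,2)$, $(4,2)$, $(5,-8)$, $(6,0)$. Thus $\phi\ge0$ everywhere and $\phi\ge1$ on $[1,5]$.
\item $B$ is $0$ on $(-\infty,6]$ and $1$ on $[11,\infty)$, and $B'$ is piecewise linear through
$(6,0)$, $(7,\frac14)$, $(10,\frac14)$, $(11,0)$. Write $B_j=B(t_j)$ for $1\le j\le D$, and
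$B_{D+1}=0$.
\item $P(0)=0$, and $P'$ is $-1$ on $(-\infty,1]$, $5$ on $[2,\infty)$ and linear in between.
\item $\omega$ is even with $\omega(1)=0$. Its derivative is $\omega'(s)=-3s$ on $[0,\frac14]$
and $\omega'(s)=s-1$ for $s\ge\frac14$. This is a double well with minima at $\pm1$.
\item $h$ is odd, and $h'$ is $1$ on $[0,1]$, $0$ on $[1.1,\infty)$ and linear in between. Thus
$|h|\le1.1$.
\end{itemize}

For each level $j=1,\dots,D$ we define three kinds of \emph{bumps} $b$. Each has a shape
$\varphi_b(u,x;g)$, which does not depend on $\sigma$, and an integer amplitude $a_b$, which
does. The parameter $g\ge0$ will be used to switch the tree off.
\[
\begin{array}{llll}
\text{kind}&\text{word}&\text{shape }\varphi_b&\text{amplitude }a_b\\[3pt]
\text{tilt}&|v|=j-1&\phi(t_j)\,h(x_j)\,\chi(2q_v+2g)&\sigma_j\one[v\text{ true}]\\[2pt]
\text{bridge}&|v|=j&16\,\phi(t_j-3)\,\chi(2q_v+2g)&\one[v\text{ true}]\\[2pt]
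\text{carrier}&|v|=j&(-1)^j\,540\,(B_j-B_{j+1})\,\chi(q_v+g)&(-1)^j\ov(v)
\end{array}
\]
The tilt steers $x_j$ to the correct sign. The bridge keeps the clock moving while the tilt
fades. The carriers store the depth gained so far. Define
\[
V_\sigma(u,x;g)=2\sum_{j=1}^D\phi(t_j)\sum_{|v|=j-1}\chi(2q_v+2g)+\sum_ba_b\varphi_b(u,x;g).
\]
The first sum does not depend on $\sigma$. Grouping it with the tilts gives them the positive
factors $2+a_bh(x_j)$. After this grouping, every term of $V_\sigma$ is a nonnegative
coefficient times a nonincreasing function of some $q_v+g$. In particular, $V_\sigma$ is
nonnegative and nonincreasing in $g$, and it vanishes for $g\ge1/2$.

\begin{lemma}\label{lem:tree}
Let $\gamma\ge0$ and
$G=P(u)+\sum_j\omega(x_j)-V_\sigma(u,x;0)-\gamma\chi(2Q_D)$. If $\|\nabla G\|<1/10$ at a point,
then $Q_D<1/8$ there.
\end{lemma}
\begin{proof}
For $u\le1$ we have $\partial_uG\le-1$, so $u>1$. Let $j$ be the level with $t_j\in(1,10]$, or
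let $j=D$ if $t_D>10$. Write $t=t_j$. Apart from $P$, only the following profiles can have a
nonzero derivative in $u$:
\begin{itemize}
\item tilt $j$ if $t<6$, bridge $j$ if $3<t<9$, and tilt $j+1$ if $t>9$;
\item $B_{j-1}$ if $t<2$, and $B_j$ if $t>6$.
\end{itemize}
All other tilts and bridges vanish. Terms with a level outside $1,\dots,D$ are omitted
throughout.

Put $O_a=\sum_{|v|=a}\ov(v)\chi(q_v)$. The carriers contribute
$-540\sum_aB_a'\,(O_a-O_{a-1})$ to $\partial_uG$. A word that is not true has the same value of
$\ov$ as its parent, and its value of $q$ is at least as large. Hence $O_a\le O_{a-1}$ whenever
$Q_a\ge1/2$.

\emph{Step 1: either $Q_j<1/2$, or else $t\le5$ and $Q_{j-1}<1/2$.}
Suppose not. Then $Q_j\ge1/2$, and either $t>5$ or $Q_{j-1}\ge1/2$. Since $Q_0=0$, both cases
give $u>2$, so $P'=5$. The bridge vanishes and the carriers contribute a nonnegative amount.
At most one tilt is active. Either its word is not true, so that its factor is $2$, or it is
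tilt $j$ with $t>5$, so that $\phi'\le0$. In both cases it contributes at least $-4$. Thus
$\partial_uG\ge1$, a contradiction.

\emph{Step 2: $Q_j<0.02$ and $\sigma_jx_j>0.9$.}
By Step 1, $Q_{j-1}<1/2$. For $a<j$ this gives $\sigma_ax_a>1/4$, so
$\omega'(x_a)=x_a-\sigma_a$. Every word that contributes to $\partial_{x_a}G$ has
$v_a=\sigma_a$, and no active tilt involves $h(x_a)$. Therefore
$\partial_{x_a}G=\lambda_a(x_a-\sigma_a)$ with $\lambda_a\ge1$. It follows that $Q_{j-1}<0.01$.

Let $s=\sigma_jx_j$, and suppose that $Q_j\ge1/2$. Then $t\le5$, no word of length at least $j$
contributes, and
\[
\sigma_j\partial_{x_j}G=\omega'(s)-\phi(t)h'(s),\qquad\phi(t)\ge1 .
\]
This is at most $-0.1$ for $s\le-1$, at most $3/4-1$ for $|s|\le1$, and at least $0.1$ for
$s\ge1.1$. So $1<s<1.1$, which contradicts $Q_j\ge1/2$.

Hence $Q_j<1/2$. As for the earlier coordinates, we now get
$\sigma_j\partial_{x_j}G=\lambda(s-1)-\phi(t)h'(s)$ with $\lambda\ge1$. This forces
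$0.9<s<1.1$, which proves Step 2.

\emph{Step 3: $j=D$.}
Suppose $j<D$, so that $t\le10$. By Step 2, the cutoffs of the true words of length at most $j$
equal $1$, and those of the other words of such lengths vanish. Tilt $j+1$ and the ramp
$B_{j-1}$ can only decrease $\partial_uG$. Therefore
\[
\partial_uG\le5-\phi'(t)(2+h(s))-16\phi'(t-3)-540B'(t)\le
\begin{cases}
5-5.8,&1<t\le4,\\
5+24.8-32,&4\le t\le7,\\
5+128-135,&7\le t\le10 .
\end{cases}
\]
Each case contradicts $\|\nabla G\|<1/10$. So $j=D$, and Step 2 proves the lemma.
\end{proof}

\subsection{A chain of trees}

Stage $l$ has variables $(u_l,x_l,\xi_l)$, a uniform secret $\sigma^l\in\{\pm1\}^D$, and a key
$e_l$ drawn uniformly from the standard basis of $\R^d$. All these choices are independent. Put
$g_l=\chi(z_{l-1})$ and define
\begin{align*}
F=\sum_{l=1}^n\Bigl[\,&P(u_l)+\sum_j\omega(x_{l,j})+\frac{\|\xi_l\|^2}{10}\\
&-V_{\sigma^l}(u_l,x_l;g_l)-(2+z_l)\,\chi\bigl(2\|x_l-\sigma^l\|^2+2g_l\bigr)\Bigr].
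\end{align*}
We call the last term the \emph{exit} of stage $l$.

We claim that
\begin{equation}\label{eq:barrier}
z_n<1/2\quad\Longrightarrow\quad\|\nabla F\|\ge1/10 .
\end{equation}
Let $l$ be the first stage with $z_l<1/2$, so that $g_l=0$. If $\|\nabla F\|<1/10$,
Lemma~\ref{lem:tree} shows that the cutoff in the exit of stage $l$ equals $1$. The summand of
stage $l+1$, if there is one, is nonincreasing in $z_l$. Hence
$\nabla_{\xi_l}F=\xi_l/5-A\nabla z_l$ with $A\ge1$, and Lemma~\ref{lem:key} gives a
contradiction.

Each shape has value, gradient and gradient Lipschitz constant $O(1)$, because
$\|\nabla q_v\|\le2$ on its support. Near any point, only $O(1)$ shapes per stage are nonzero,
and $|a_b|\le D$. Each variable occurs in at most two stages. Thus $F$ is $O(D)$-smooth and
$F(0)-\inf F=O(nD)$.

\subsection{The data centers}

Let $M$ be the largest multiple of $8$ that is at most $(N-5)/4$. Fix four disjoint
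\emph{pools} of $M$ centers from $\{6,\dots,N\}$. Assign the even-level carriers, the odd-level
carriers, the tilts and the bridges to pools $1,2,3,4$ respectively. Put
$\mu=\lfloor M/(8D)\rfloor$. For small $c_1$ we have $M\ge D^2$ and $N/\mu=O(D)$.

For each stage $l$ and each bump $b$ assigned to pool $p$, form a set $A_{l,b}$. It consists of
center $p$ together with a uniformly random subset of pool $p$ of size $M/2+\mu a_{l,b}$. Given
the secrets, these sets are independent of each other and of the keys. Define
\begin{equation}\label{eq:centers}
F_i=F-\frac N\mu\sum_{l,b}\Bigl(\one[i\in A_{l,b}]-\frac{|A_{l,b}|}N\Bigr)
\varphi_b(u_l,x_l;\,g_l+r_l).
\end{equation}
The mean of the $F_i$ is exactly $F$.

\begin{lemma}\label{lem:three}
Each $F_i$ is $O(D)$-smooth, and $\|\nabla F_i-\nabla F\|=O(D)$. Properties (a) and (b) of
Theorem~\ref{thm:contact} hold at every point.
\end{lemma}
\begin{proof}
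Call a shape in \eqref{eq:centers} \emph{active} at a point if its value or gradient is nonzero
there. This requires $g_l+r_l<1/2$, so by \eqref{eq:exclusive} all active shapes belong to one
stage. Different levels assigned to one pool have disjoint supports in $u_l$. Different words of
one length have disjoint supports in $x_l$. So each pool has at most one active shape. Together
with the bounds on $r_l$, this proves the first two claims.

A center of pool $p$ has the gradient of center $p$ if it belongs to the set of that pool's
active shape. Otherwise it has the gradient of center $5$, which belongs to no set. The centers
above $5$ that lie in no pool also have the gradient of center $5$. This proves (b).

For (a), it suffices to show that the active shapes have at most two distinct nonzero
gradients. This is clear if only carriers are active. Otherwise a tilt or bridge of some level
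$j$ is active, and its word $v$ satisfies $q_v+g_l+r_l<1/4$. In each case below, every active
carrier belongs to a prefix of $v$. Its cutoff $\chi$ therefore equals $1$ and has zero gradient.
\begin{itemize}
\item If $0<t_j<2$, only the tilt and the carriers of levels $j-2$ and $j-1$ can be active. Both
carriers have gradient $(-1)^{j-1}540B_{j-1}'$ in the direction of $u_l$.
\item If $2\le t_j\le6$, only the tilt, the bridge and a carrier of level $j-1$ can be active.
That carrier has zero gradient.
\item If $6<t_j<9$, only the bridge and the carriers of levels $j-1$ and $j$ can be active. Both
carriers have gradient $(-1)^j540B_j'$ in the direction of $u_l$.
\end{itemize}
Each case gives at most two distinct nonzero gradients.
\end{proof}

Take $\Lambda=CD$ and $n=\lfloor c_2K/D^2\rfloor$, with $c_2$ small enough for
\eqref{eq:scale}. Then choose $c_1$ small enough that $c_1^2\le c_2$ and that the scaled
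deviation $O(D\eps)$ is at most $\delta$. Since $K\ge m$, we have $n\ge1$, and hence
\begin{equation}\label{eq:n}
n\ge c_2K/(2D^2).
\end{equation}

\subsection{What a contact reveals}

We run the algorithm against a simulated oracle. The oracle keeps a current stage, initially
$1$, and a transcript of revealed facts. When a stage is \emph{completed}, its secret, key and
sets are all revealed, and the next stage becomes current.

Suppose a point is submitted while stage $l$ is current. Call the point \emph{regular} if
$z_{l'}<1/8$ for all $l'\ge l$. Near a regular point, $r_l=0$ and $g_{l'}=1$ for $l'>l$. The
later stages then contribute only known terms, and so do the completed ones. In stage $l$,
substitute $|A_{l,b}|=1+M/2+\mu a_{l,b}$ into \eqref{eq:centers}. The amplitude cancels, and the
coefficient of $\varphi_b(u_l,x_l;g_l)$ in $F_i$ becomes
\[
-\frac N\mu\,\one[i\in A_{l,b}]+\frac{1+M/2}{\mu}.
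\]
So the value and gradient of $F_i$ at a regular point are determined by two facts.
\begin{enumerate}
\item An \emph{exit test}: whether $\sigma^l$ equals the word $v$ of length $D$ with
$\|x_l-v\|<1$, if there is such a word. A positive answer completes the stage. Otherwise the
exit term vanishes near the point.
\item At most one \emph{membership bit} $\one[i\in A_{l,b}]$, for the active shape of the pool
containing $i$. Centers outside the pools, including $1,\dots,5$, need no such bit.
\end{enumerate}
The simulated oracle reveals these facts and answers by the formula that is valid at regular
points. The keys $e_{l'}$ with $l'\ge l$ are independent of the transcript when a point is
submitted. A vector of norm at most $1$ has at most $64$ coordinates of size at least $1/8$, so
the point is irregular with probability at most $64n/d$. The same holds for the output.

Choose $d$ so large that all these points are regular with probability at least $19/20$. On
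that event the real and simulated runs agree. If, in addition, stage $n$ is not completed, then
\eqref{eq:barrier} applies to the output. It remains to prove
\begin{equation}\label{eq:goal}
\Pr[\text{all $n$ stages are completed}]\le3/4 .
\end{equation}

\subsection{The information bound}

We let the simulated oracle reveal additional facts, so that the unknown part of the current
secret stays hard to predict. These facts do not involve the keys of uncompleted stages, so the
preceding argument is unaffected. The oracle keeps a revealed prefix of $\sigma^l$, of length
$s$, initially $0$. All probabilities below are conditional on the transcript. Before each of
its other revelations, the oracle applies the following rules until neither applies.
\begin{itemize}
\item[(R1)] If $D-s\le D/8$, it reveals the rest of $\sigma^l$ and completes the stage.
\item[(R2)] If, for some $\ell\ge6$, a word of length $s+\ell$ is true with probability
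$p\ge2^{-\ell/4}$, it reveals whether that word is true. If so, it increases $s$ by $\ell$.
\end{itemize}
This terminates, since each application completes a stage, increases $s$ or rules out a word.
Finally, once $M/8$ distinct membership bits of a set $A_{l,b}$ have been revealed, the oracle
reveals $a_{l,b}$.

Let $I$ be the mutual information, in bits, between $(\sigma^1,\dots,\sigma^n)$ and the final
transcript. By the chain rule, $I$ is the expected sum of the conditional information in the
individual revelations. Revealing the key and sets of a stage whose secret is known contributes
nothing. We bound the other contributions in turn.

\emph{Rules.} Rule (R1) contributes at most $nD/8$ in total. One application of (R2)
contributes at most the binary entropy of $p$, which is at most
\[
p\log_2(\mathrm e/p)\le p\,(3/2+\ell/4)\le p\ell/2 .
\]
This is half the expected increase of $s$. The increases sum to at most $nD$ over all stages, so
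(R2) contributes at most $nD/2$.

\emph{Exit tests.} When neither rule applies, $D-s>D/8\ge6$. An exit test then succeeds with
probability $p\le2^{-D/32}$, and its entropy is at most $2\sqrt p\le2\cdot2^{-D/64}$.

\emph{Amplitudes.} When neither rule applies, every amplitude has conditional variance $O(1)$.
For tilts and bridges this holds because $|a_b|\le1$. For a carrier, $\min\{\ov(v),s\}$ is
known, and $\Pr[\ov(v)\ge s+\ell]\le2^{-\ell/4}$ for all $\ell\ge6$. An integer random variable
with bounded variance has bounded entropy. So revealing an amplitude contributes $O(1)$ bits.
This happens at most once per $M/8\ge D^2/8$ contacts with the pools.

\emph{Membership bits.} Suppose that $y$ bits of $A_{l,b}$ have been revealed, and that $y_1$ of
them equal $1$. Given the secrets and the transcript, the rest of the set is a uniform subset of
the rest of the pool, of the required size. A new bit therefore equals $1$ with probability
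\[
p=\frac{M/2+\mu a_{l,b}-y_1}{M-y}.
\]
If $y\ge M/8$, then $p$ is known and the bit contributes nothing. A repeated bit also
contributes nothing. If $y<M/8$, then $p\in[1/4,3/4]$, because $\mu|a_{l,b}|\le M/8$. Let
$\bar p$ be the conditional mean of $p$. Bounding the Kullback--Leibler divergence by the
chi-squared divergence, the bit contributes at most
\[
\log_2(\mathrm e)\,\frac{\operatorname{Var}(p)}{\bar p(1-\bar p)}=O(\mu^2/M^2)=O(1/D^2).
\]

Let $T_1\le c\sqrt mK$ bound the contacts with centers $6,\dots,N$, and let
$T_2\le2^{c\sqrt m}K$ bound all contacts. We have shown that
\[
I\le\frac58\,nD+\frac{CT_1}{D^2}+2\cdot2^{-D/64}\,T_2 .
\]
By \eqref{eq:n} and $\sqrt m\le2D/c_1$, each of the last two terms is at most $nD/16$ when $c$
is small and $m_0$ is large. Hence $I\le3nD/4$.

The secrets have entropy $nD$, and they are fully known when all stages are completed. So
$I\ge nD\cdot\Pr[\text{all stages are completed}]$, which proves \eqref{eq:goal}. The output
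therefore has $\|\nabla F\|\ge1/10$ with probability at least $1/4-1/20=1/5$. The scaling of
Appendix~\ref{app:tools} completes the proof. \qed

\section{Proof of Theorem \ref{thm:eval}}\label{app:eval}

\textbf{The instance.} Let $\nu=\max\{1,\lfloor c_3\kappa\rfloor\}$ for a small absolute
constant $c_3$. Split the centers into $\nu$ groups of sizes $N_a\ge N/(2\nu)$. Let
$b_1,\dots,b_\nu$ be the standard basis of $\R^\nu$, and give each center $i$ of group $a$ the
vector $\gamma_i=Nb_a/(N_a\sqrt\nu)$. These vectors have norm at most $2\sqrt\nu$, and their
mean is the unit vector $\bar\gamma=\sum_ab_a/\sqrt\nu$.

Let $U_1,\dots,U_n:\R^\nu\to\R^d$ be independent uniformly random isometries, and take the keys
$e_l=U_l\bar\gamma$. Define
\begin{align*}
F&=\sum_{l=1}^n\Bigl[\frac{\|\xi_l\|^2}{10}-\psi(z_{l-1})(2+z_l)\Bigr],\\
F_i&=F-\sum_{l=1}^n\psi(z_{l-1})\,\chi(r_l)\,
\bigl\langle U_l(\gamma_i-\bar\gamma),\pi(\xi_l)\bigr\rangle .
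\end{align*}
The $F_i$ have mean $F$, and $F(0)-\inf F\le3n$. Applying Lemma~\ref{lem:key} at the first
stage with $z_l<1/2$ gives \eqref{eq:barrier} for this $F$.

By \eqref{eq:exclusive}, at most one term of the second sum has nonzero value or gradient at any
point. So each $F_i$ is $O(\sqrt\nu)$-smooth and $\|\nabla F_i-\nabla F\|=O(\sqrt\nu)$. The
deviation is zero if $\nu=1$. We may take $n=\lfloor c_4K/\sqrt\nu\rfloor$ in \eqref{eq:scale},
and $n\ge1$ because $K/\sqrt\nu\ge\sqrt{K_0}$. Assumption~\ref{a:het} holds for small $c_3$.

For Assumption~\ref{a:core}, there are two cases. If $\nu\le k$, one center from each group is
an exact coreset. Otherwise $\nu\le2c_3\eta^2/\eps^2$. For small $c_3$, all scaled gradients are
then within $\eta$ of each other, and any one center suffices.

\textbf{The simulation.} Use a current stage and regular points as in
Appendix~\ref{app:contact}. Stage $l$ is now completed, and $U_l$ revealed, as soon as more than
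$\nu/256$ distinct groups have been evaluated during it. Near a regular point, $F_i$ is a known
function minus
\[
\psi(z_{l-1})\,\langle U_l\gamma_i,\pi(\xi_l)\rangle .
\]
An evaluation in group $a$ can thus be answered from $U_lb_a$. The Jacobian of $\pi$ is a known
multiple of $\mathrm{Id}-\pi\pi^\top$, and $U_l$ is an isometry. So all pairwise gradient
distances can be computed from $U_l^\top\pi(\xi_l)$.

The simulated oracle reveals $U_l^\top\pi(\xi_l)$ for every submitted point, including the
output. After an evaluation in group $a$, it also reveals $U_lb_a$. We show that all points are
regular with probability tending to $1$ as $d\to\infty$. The number of points is bounded
independently of $d$. For $l'>l$, the isometry $U_{l'}$ is independent of the transcript, so
$\E z_{l'}^2\le1/d$. It remains to bound $z_l$.

Write $U=U_l$. Let $W$ be the span of the vectors $\pi(\xi_l)$ and $Ub_a$ that have appeared so
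far in this stage. Composing $U$ with an orthogonal map that fixes $W$ pointwise leaves the
transcript unchanged. The conditional law of $U$ is therefore invariant under such maps.

When a new vector $\pi(\xi_l)$ lies outside $W$, let $o$ be the unit vector along its component
orthogonal to $W$. Averaging over an orthonormal basis of $W^\perp$ gives
\[
\E\bigl[\|U^\top o\|^2\mid\text{transcript}\bigr]\le\frac{\nu}{d-\dim W}.
\]
The vectors $o$ obtained in this way are orthonormal. By Markov's inequality, with probability
tending to $1$ they satisfy $\sum_o\|U^\top o\|^2\le1/400$.

On this event, write a submitted vector as $\pi(\xi_l)=Uv+y$. Here $v$ is supported on the set
$S$ of groups already evaluated in this stage, and $y$ lies in the span of the vectors $o$. Then
$\|U^\top y\|\le\|y\|/20$ and
\[
1\ge\|(\mathrm{Id}-UU^\top)y\|\ge\sqrt{1-1/400}\,\|y\| ,
\]
so $\|U^\top y\|<1/16$. Since $|S|\le\nu/256$, the part $\bar\gamma_S$ of $\bar\gamma$ supported
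on $S$ has norm at most $1/16$. Consequently
\[
z_l=\langle\bar\gamma_S,U^\top\pi(\xi_l)\rangle
+\langle\bar\gamma-\bar\gamma_S,U^\top y\rangle<1/8 .
\]

For large $d$, all points are thus regular with probability at least $1/2$, and on that event the
real and simulated runs agree. An algorithm with at most $n\nu/256$ evaluations cannot complete
all stages, so its output has $z_n<1/8$ and $\|\nabla F\|\ge1/10$. Since
$n\nu=\Omega(\sqrt\kappa K)$, the scaling of Appendix~\ref{app:tools} proves the theorem. \qed

\renewcommand{\refname}{Additional Reference}
\begin{thebibliography}{MBL20}\small
\bibitem[MBL20]{craig} B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.
\end{thebibliography}

\end{document}
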